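# RLHF and Message Length: Learning Not to Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** RLHF algorithms that use a language model's log-probability as its reward can make messages grow without bound as feedback accumulates, even when annotators prefer short messages. With $n$ comparisons and a finite context window, length grows as $\sqrt n$ beyond a sharp threshold. With an unrestricted architecture and noisy labels, it grows as $\ln n$, with a leading constant that does not depend on the annotators.

## 1 Introduction

A language model has to decide when to stop. Pretraining teaches this by imitation, and reinforcement learning from human feedback (RLHF) adjusts it using comparisons between messages. One would hope that more feedback brings the length of messages closer to what people want.

Inclusive learning (IL) [2] and sequence likelihood calibration (SLiC) [3] take the reward of a message to be its log-probability. Xu et al. [1] prove that both fail when messages fall into two categories and the size of the less popular category is sent to infinity. They trace the failure to the assumption of independence of irrelevant alternatives (IIA). They also suggest that it should bias real language models toward long messages, which have many paraphrases.

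Length plays no role in their theorems, where the message set is finite and is enlarged by hand. For an autoregressive model with no length cap, the set is infinite from the outset, and what grows is the amount of feedback. So we ask: *after $n$ comparisons, how long are the messages?*

An example shows what can happen. A base model types 26 letters uniformly at random and stops with probability $0.01$ at each step, so its messages average 99 letters. Sixty percent of annotators always choose the shorter of two messages, and the rest choose the longer. Tune the 27 token probabilities by IL, with regularization coefficient one as in [1]. The expected length is then asymptotic to $c\sqrt n$, with $c\approx 62.9$.

We prove this square-root law for IL and SLiC, for every context window and every base model with that window. It suffices that annotators disagree enough relative to the vocabulary size. For IL we find the exact threshold and the exact constants: length is bounded below the threshold, of order $n^{1/3}$ at it, and of order $n^{1/2}$ above it. Divergence occurs even when annotators satisfy IIA exactly. Removing all restrictions on the architecture slows the growth to $\ln n$, but the token statistics of the output then become independent of the preferences.

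Related behavior has been seen in experiments. Zhao et al. [3] report that lengths kept increasing when SLiC was trained directly on human labels, and suspect off-policy data. Meng et al. [4] find that removing length normalization from a log-probability reward gives long, poor responses. They explain informally that the model must inflate the probability of long chosen messages, and this is the force we quantify. Park et al. [5] study how direct preference optimization (DPO) amplifies a taste for length in the data. Our data are on-policy and need no such taste. Du et al. [6] characterize which language models terminate, and Chi and Geman [7] show that maximum likelihood always yields terminating grammars. We know of no earlier threshold, rate, or limit law for length under IL or SLiC.

The proofs use three classical ideas: local normalization of weighted models [8], the inverse barrier method [9], and Zipf's law for random typing [10, 11].

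## 2 Language Models, Messages, and Preference Data

### 2.1 Messages

The alphabet has $V\ge2$ ordinary tokens and a stop token. A *message* $x$ is a string of ordinary tokens, understood to be followed by the stop token. Its length $|x|$ counts ordinary tokens, and $\varnothing$ is the empty message. A language model $\pi$ induces a distribution $P_\pi$ on messages.

### 2.2 Finite-Context Language Models

Fix $m\ge0$. A *window* is a string of $m$ ordinary tokens. Generation starts from a fixed window $s_0$, which may be read as the end of the prompt. Typing $a$ in window $s$ is a *transition* $(s,a)$. It leads to the window formed by the last $m$ tokens, which we write as $sa$.

A *finite-context model* assigns to each window a strictly positive distribution $\pi(\cdot|s)$ on the alphabet. The vector $\phi(x)$ counts how often $x$ uses each transition, so $\mathbf 1\cdot\phi(x)=|x|$.

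### 2.3 Preference Data

**Assumption 1 (pairwise data).** The base model is a finite-context model with message distribution $\overline P$. The data are $n$ independent comparisons. In each, $Y$ and $Y'$ are drawn independently from $\overline P$, and $Y$ is chosen with probability $p(Y,Y')\in(0,1)$, where $p(y,y')+p(y',y)=1$.

We write $Y^+$ and $Y^-$ for the chosen and rejected messages. The *disagreement level* is $\epsilon=\inf_{y,y'}p(y,y')$.

## 3 Choice Models

The function $p$ is otherwise arbitrary. Three examples will be useful. Let $\sigma(t)=1/(1+e^{-t})$.

### 3.1 Example 1: Logit Annotators Who Value Brevity

Annotators follow a logit model with reward $-c|x|$, where $c>0$. Thus $p(y,y')=\sigma(c|y'|-c|y|)$. These annotators satisfy IIA.

### 3.2 Example 2: Dichotomy Models

As in [1], messages are split into two categories, favored by 60% and 40% of annotators. Ties are broken uniformly. For any split, $\epsilon=0.4$.

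### 3.3 Example 3: Terse and Verbose Readers

Sixty percent of annotators choose the shorter message and forty percent the longer, with ties broken uniformly. Again $\epsilon=0.4$.

## 4 RLHF Algorithms

We use IL and SLiC as formulated in [1]. For a fixed $\beta>0$, both minimize
$$
\mathcal L(\pi)=\sum_{i=1}^n \ell\left(\ln\frac{P_\pi(Y_i^+)}{P_\pi(Y_i^-)}\right)+\beta\,\mathrm{KL}(P_\pi\|\overline P).
$$
IL uses $\ell(t)=\ln(1+e^{-t})$. SLiC uses $\ell(t)=(\delta-t)_+$, with margin $\delta>0$. Both functions are convex, nonincreasing and 1-Lipschitz, and both satisfy $\ell(t)\ge(-t)_+$.

Let $X_n$ be a message drawn from the fine-tuned model, and let $T_n$ be its expected length given the data.

## 5 Runaway Length

### 5.1 Architectures

**Assumption 2 (finite-context architecture).** The fine-tuned model is any local minimizer of $\mathcal L$ among finite-context models with window length $m$.

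**Assumption 3 (unrestricted architecture).** The fine-tuned model is any global minimizer of $\mathcal L$ among all message distributions with full support.

The appendix shows that minimizers exist. Under Assumption 2 this holds almost surely for all large $n$.

### 5.2 The Growth Rate of a Reward

Consider rewards $r_\psi(x)=\psi\cdot\phi(x)$, and define
$$
L(\psi)=\mathbb E\,\ell\big(r_\psi(Y^+)-r_\psi(Y^-)\big),
\qquad
\Lambda(\psi)=\limsup_{t\to\infty}\frac1t\ln\sum_{|x|=t}e^{r_\psi(x)}.
$$
Up to additive constants, the log-probabilities of finite-context models are exactly the rewards $r_\psi$ with $\Lambda(\psi)<0$ (Lemma 1). Let $\overline\psi$ correspond to the base model.

A separate reward model could minimize $L$ freely. A language model that serves as its own reward model must keep $\Lambda<0$. We call the problem *supercritical* if every unconstrained minimizer of $L$ has $\Lambda>0$.

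### 5.3 Finite-Context Models

**Proposition 1 (square-root growth).** *Under Assumptions 1 and 2, if the problem is supercritical, then for almost every data sequence*
$$
T_n=\Theta(\sqrt n)\qquad\text{and}\qquad |X_n|/T_n\Rightarrow\mathrm{Exp}(1).
$$
*The problem is supercritical whenever $\epsilon>0$ and*
$$
\epsilon>\frac1{V+1}+\frac{0.14}{\epsilon\ln V}\ \ \text{(IL)},
\qquad
\ln V>\delta\Big(1+\frac{1-\epsilon}{2\epsilon^2}\Big)\ \ \text{(SLiC)}.
\tag{1}
$$

Condition (1) does not involve the window, the base model, or which messages people like. In every dichotomy model of Example 2, IL diverges once $V\ge5$, and SLiC with $\delta=1$ diverges once $V\ge18$. With $V=50{,}000$, IL diverges whenever $\epsilon\ge0.12$.

For IL, $L$ is strictly convex. Let $\psi^\circ$ be its minimizer, and let $\psi^*$ be its minimizer subject to $\Lambda\le0$. Put
$$
\mu=\nabla\Lambda(\psi^*),\quad
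D=\mu\cdot(\psi^*-\overline\psi),\quad
\lambda=-\mathbf 1\cdot\nabla L(\psi^*),\quad
H=\nabla^2L(\psi^\circ).
$$

**Proposition 2 (IL phase transition).** *Under Assumptions 1 and 2, the following hold for IL and almost every data sequence.*

1. *If $\Lambda(\psi^\circ)<0$, then $T_n$ has a finite limit.*
2. *If $\Lambda(\psi^\circ)=0$, then $T_n\sim\big(n/(\beta D\,\mu^\top H^{-1}\mu)\big)^{1/3}$.*
3. *If $\Lambda(\psi^\circ)>0$, then $\lambda>0$ and $T_n\sim\big(\lambda n/(\beta D)\big)^{1/2}$.*

*In the last two cases, $D>0$ and $\phi(X_n)/T_n\Rightarrow W\mu$, where $W\sim\mathrm{Exp}(1)$.*

For intuition, take a model that types uniformly and stops with probability $u$. Between two messages whose lengths differ by one, it predicts odds of $V/(1-u)$ to one for the shorter. If annotators are less decisive than $V$ to one, the model can soften its prediction only by lowering $u$. For small $u$, the comparison loss is about a constant plus $\lambda nu$, and the regularizer is about $\beta D/u$. The sum is least at $u=\sqrt{\beta D/(\lambda n)}$.

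In Example 1, $\psi^\circ=-c\mathbf 1$ and $\Lambda(\psi^\circ)=\ln V-c$. Length therefore stays bounded exactly when each extra token divides a message's odds of being chosen by more than the vocabulary size. A violation of IIA is not needed for divergence.

In Example 3, take $m=0$, $V\ge5$, and a uniform base model with stop probability $q$. Symmetry gives $\psi^*=-(\ln V)\mathbf 1$. With $J=\big||Y|-|Y'|\big|$,
$$
D=-\ln(1-q),\qquad
\lambda=\mathbb E\Big[J\Big(0.4-\frac1{1+V^J}\Big)\Big],\qquad
\mathbb EJ=\frac{2(1-q)}{q(2-q)}.
$$
Setting $V=26$ and $q=0.01$ gives the constant in the introduction.

In general, $\lambda$ is the expected length of the annotator's choice from a pair, minus the expected length of the choice predicted by $r_{\psi^*}$. So in the supercritical case, an audit on held-out pairs finds a model that favors *short* messages more than the annotators do, while its own messages grow without bound.

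The supercritical results also hold when $\beta=o(n)$ varies with $n$, giving $T_n=\Theta(\sqrt{n/\beta})$. Reversing the KL divergence, which amounts to a cross-entropy regularizer, gives the faster growth $T_n=\Theta(n/\beta)$.

### 5.4 Log-Linear Models

A square-root lower bound holds well beyond transition counts. Let $\phi$ be any feature map into $\mathbb R^d$ with $\|\phi(x)\|\le C(1+|x|)$, such that no nonzero linear combination of the features is constant. Define $L$ and $\Lambda$ as before, and consider the models $P_\psi\propto e^{\psi\cdot\phi}$ with $\Lambda(\psi)<0$. One feature may be the log-probability of any language model whose token probabilities are bounded below.

**Proposition 3 (log-linear growth).** *Let the data be as in Assumption 1, except that the base model belongs to this family. Suppose the problem is supercritical. Then, for IL and SLiC, almost surely there is $c>0$ such that for all large $n$, every local minimizer $P_\psi$ of $\mathcal L$ in the family satisfies $\mathbb E_{P_\psi}|X|^2\ge cn$.*

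### 5.5 Unrestricted Models

One might blame limited expressiveness, so we now remove it.

The convex function $a\mapsto\Lambda(a\overline\psi)$ equals $\ln V$ at zero and is negative at one. It therefore has a unique root $\gamma\in(0,1)$, where its slope is negative. Put
$$
\overline\mu=\nabla\Lambda(\gamma\overline\psi),\qquad h=-\overline\psi\cdot\overline\mu>0 .
$$
Here $1/\gamma$ is the temperature at which the tempered base distribution ceases to be summable, and $\overline\mu$ gives the transition frequencies at that temperature.

**Proposition 4 (logarithmic growth).** *Under Assumptions 1 and 3, if $\epsilon>0$, then for IL and SLiC, in probability over the data and $X_n$,*
$$
\frac{\phi(X_n)}{\ln n}\to\frac{\overline\mu}{h},\qquad
\frac{|X_n|}{\ln n}\to\frac1h,\qquad
\frac{\ln\overline P(X_n)}{\ln n}\to-1 .
$$

These limits depend only on the base model. Reversing every label leaves them unchanged. For IL we can identify the whole distribution.

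**Proposition 5 (IL learns a blacklist).** *Under the same assumptions, let $\mathcal U$ be the set of messages that are never rejected in the data, including unseen messages. For IL, the total variation distance between the fine-tuned distribution and $\overline P(\cdot\mid\mathcal U)$ tends to zero in probability.*

Every fixed message is eventually rejected by someone, however popular it is. The model therefore retreats to messages too rare to have been judged often. That DPO can abandon rejected messages when each is compared only once is known [12, 13]. Proposition 5 allows repeated and conflicting comparisons, has an explicit KL regularizer, and determines where the mass goes.

## 6 Closing Remarks

The square-root law arises because the reward that best explains comparisons need not be summable over messages. This suggests a repair for finite-context models. Add a trainable term $b(|Y^+|-|Y^-|)$ inside $\ell$, and discard it at generation time. (Park et al. [5] add such a term to DPO with a fixed coefficient.) The comparison loss then depends only on $\psi+b\mathbf 1$. Its unconstrained minimizers are bounded, so a large fixed $b$ attains the least comparison loss with bounded KL divergence. Every global minimizer therefore has bounded KL divergence. Since base lengths have geometric tails, it also has bounded expected length.

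Our results are asymptotic, with the window and base model fixed. Propositions 4 and 5 take effect only once the data cover most of the base model's mass, which for realistic models requires an enormous $n$. We make no divergence claim when $\beta$ is proportional to $n$. The behavior of neural parameterizations, and the crossover from $\sqrt n$ to $\ln n$ when the window grows with $n$, remain open.

## A Proofs

We write $f\asymp g$ when $f/g$ lies between positive constants.

### A.1 Finite-Context Models

Let $M_\psi(s,s')=\sum_{a:\,sa=s'}e^{\psi(s,a)}$. This matrix is irreducible, because any window can be reached by typing it. By the Perron–Frobenius theorem, its spectral radius $\rho$ is a simple eigenvalue with a positive right eigenvector $v$. Hence
$$
\sum_{|x|=t}e^{r_\psi(x)}=(M_\psi^t\mathbf 1)(s_0)\asymp\rho^t,
$$
and $\Lambda=\ln\rho$ is analytic. By its definition, $\Lambda$ is convex and nondecreasing, and $\Lambda(\psi+t\mathbf 1)=\Lambda(\psi)+t$. So $\nabla\Lambda$ is a probability vector.

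The kernel $Q_\psi(a|s)=e^{\psi(s,a)}v(sa)/(\rho v(s))$ generates an infinite sequence of ordinary tokens. If $s_x$ is the window after $x$, this sequence begins with $x$ with probability
$$
Q_\psi(x)=e^{r_\psi(x)}\rho^{-|x|}\,v(s_x)/v(s_0).\tag{2}
$$

Let $\Omega=\{\Lambda<0\}$. On $\Omega$ define $A(\psi)=\ln\sum_xe^{r_\psi(x)}$, $P_\psi=e^{r_\psi-A(\psi)}$, and $K(\psi)=\mathrm{KL}(P_\psi\|\overline P)$.

**Lemma 1.** *Finite-context models correspond homeomorphically to points $\psi\in\Omega$, with $P_\pi=P_\psi$.*

*Proof.* Given $\pi$, set
$$
\psi(s,a)=\ln\frac{\pi(a|s)\,\pi(\mathrm{stop}|sa)}{\pi(\mathrm{stop}|s)}.
$$
Telescoping gives $P_\pi(x)=\pi(\mathrm{stop}|s_0)e^{r_\psi(x)}$. This is summable, so $\rho<1$.

Given $\psi\in\Omega$, let $Z=(I-M_\psi)^{-1}\mathbf 1$, the unique solution of $Z=\mathbf 1+M_\psi Z$. Set $\pi(\mathrm{stop}|s)=1/Z(s)$ and $\pi(a|s)=e^{\psi(s,a)}Z(sa)/Z(s)$. The two maps are continuous and mutually inverse. ∎

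The mean and covariance of $\phi$ under $P_\psi$ are $\nabla A$ and $\nabla^2A$. Therefore
$$
K=\nabla A(\psi)\cdot(\psi-\overline\psi)-A(\psi)+A(\overline\psi),
\qquad
\nabla K=\nabla^2A(\psi)(\psi-\overline\psi).\tag{3}
$$
Write $u=-\Lambda(\psi)$ and $D(\psi)=\nabla\Lambda(\psi)\cdot(\psi-\overline\psi)$. By convexity, $D(\psi)\ge-\Lambda(\overline\psi)>0$ whenever $\Lambda(\psi)=0$.

**Lemma 2.** *We have $A=-\ln u+g$, where $g$ is analytic on a neighborhood of $\{\Lambda\le0\}$. Consequently, uniformly on bounded subsets of $\Omega$,*
$$
\mathbb E_{P_\psi}|X|=\frac1u+O(1),\qquad
K=\frac{D(\psi)}u+\ln u+O(1),\qquad
\nabla K=\frac{D(\psi)\nabla\Lambda}{u^2}+O\Big(\frac1u\Big).
$$

*Proof.* Let $\Pi$ be the spectral projection of $M=M_\psi$ for the eigenvalue $\rho$. It is analytic in $\psi$ and has positive entries. For $\rho<1$,
$$
(1-\rho)(I-M)^{-1}=\Pi+(1-\rho)(I-M+\rho\Pi)^{-1}(I-\Pi).
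$$
When $\rho\le1$, the matrix $M-\rho\Pi$ does not have eigenvalue one. So the right side is analytic near $\{\Lambda\le0\}$.

Thus $(1-\rho)e^A$ extends analytically. It is positive on $\Omega$, and on the boundary it equals $(\Pi\mathbf 1)(s_0)>0$. Multiplying by the positive analytic function $u/(1-e^{-u})$ and taking logarithms gives $g$.

Differentiating gives $\nabla A=\nabla\Lambda/u+O(1)$ and $\nabla^2A=\nabla\Lambda\nabla\Lambda^\top/u^2+O(1/u)$. Now use (3) and $\mathbf 1\cdot\nabla\Lambda=1$. ∎

### A.2 Square-Root Growth

Let $\Delta_i=\phi(Y_i^+)-\phi(Y_i^-)$ and $L_n(\psi)=n^{-1}\sum_i\ell(\psi\cdot\Delta_i)$, so that $\mathcal L=nL_n+\beta K$. Base lengths have geometric tails, so $\Delta_i$ has all moments. For a local minimizer $\hat\psi_n$, put
$$
u_n=-\Lambda(\hat\psi_n),\qquad z_n=(\beta/n)\nabla K(\hat\psi_n).
$$
Statements about the data in Sections A.2 and A.3 hold almost surely.

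**Lemma 3.** *For some $c>0$ and all large $n$, both $L(\psi)$ and $L_n(\psi)$ are at least $c\|\psi\|$. Any sequence $(\hat\psi_n,z_n)$ is bounded. Each limit point $(\psi',z)$ satisfies $\Lambda(\psi')\le0$ and $-z\in\partial L(\psi')$.*

*Proof.* Choose finitely many pairs of messages whose feature differences span the feature space. For transition counts, the pairs $(xa,x)$ give the coordinate vectors. Both outcomes of each pair have positive probability and positive limiting frequency. Since $\ell(t)\ge(-t)_+$, the lower bounds follow.

By the strong law and convexity, $L_n\to L$ locally uniformly. At a local minimizer, $-z_n\in\partial L_n(\hat\psi_n)$. By (3), $z_n\cdot(\hat\psi_n-\overline\psi)\ge0$, so
$$
L_n(\overline\psi)\ge L_n(\hat\psi_n)+z_n\cdot(\hat\psi_n-\overline\psi)\ge c\|\hat\psi_n\|.
$$
Also $\|z_n\|\le n^{-1}\sum_i\|\Delta_i\|$. Both sequences are thus bounded. The subgradient inequality passes to the limit, and $\Lambda$ is continuous. ∎

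For IL, the same spanning pairs show that $\nabla^2L$ is positive definite.

**Lemma 4.** *For large $n$, $\mathcal L$ has a minimizer on $\Omega$. Suppose $(\hat\psi_n,z_n)\to(\psi',z)$ along a subsequence. If $\Lambda(\psi')<0$, then $z=0$. If $\Lambda(\psi')=0$, then along the subsequence*
$$
z_n=\lambda_n\big(\nabla\Lambda(\psi')+o(1)\big),
\qquad
\lambda_n:=\frac{\beta D(\hat\psi_n)}{nu_n^2}\to\mathbf 1\cdot z .\tag{4}
$$
*In both cases, $\psi'$ minimizes $L$ on $\{\Lambda\le0\}$.*

*Proof.* By Lemmas 2 and 3, $\mathcal L$ tends to infinity at the boundary of $\Omega$ and at infinity. This gives existence.

If $\psi'\in\Omega$, then $\nabla K(\hat\psi_n)$ is bounded. So $z=0$, and $\psi'$ minimizes $L$.

Otherwise Lemma 2 gives (4), so $z=\lambda'\nabla\Lambda(\psi')$ with $\lambda'=\mathbf 1\cdot z\ge0$. For any $\psi$ with $\Lambda(\psi)\le0$, convexity gives
$$
L(\psi)\ge L(\psi')-\lambda'\nabla\Lambda(\psi')\cdot(\psi-\psi')\ge L(\psi')-\lambda'\Lambda(\psi)\ge L(\psi').\qquad∎
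$$

The next lemma finds a transition that a reward with $\Lambda\le0$ must penalize more than the annotators do.

**Lemma 5.** *Condition (1) implies that the problem is supercritical.*

*Proof.* Suppose $\psi$ minimizes $L$ and $\Lambda(\psi)\le0$. Write $r=r_\psi$, $p=p(Y,Y')$ and $R=r(Y)-r(Y')$. The law of $R$ is symmetric.

*Step 1: a penalized transition.* Exactly $V$ transitions lead to $s_0$. Choose one, $e$, such that the first return of $Q_\psi$ to $s_0$ uses $e$ with probability at most $1/V$.

Let $x$ be any string whose last transition is $e$. Split $x$ at its previous visit to $s_0$, possibly the start. The second piece is a first return through $e$, so $Q_\psi(x)\le1/V$. By (2) and $\rho\le1$,
$$
r(x)\le-\ln V.\tag{5}
$$

*Step 2: optimality in the coordinate $e$.* The derivative of $L$ in the direction that raises $\psi_e$ is nonnegative. Directional derivatives of $\ell$ are subadditive, and $(Y^+,Y^-)$ has mass function $2\overline P(y)\overline P(y')p(y,y')$. With $\ell'_\pm$ denoting the right and left derivatives, it follows that
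$$
0\le\mathbb E\big[\phi_e(Y)\{p\,\ell_+'(R)-(1-p)\,\ell_-'(-R)\}\big].
$$
The expression in braces is at most $G(R)-p$, where $G=\sigma$ for IL and $G(t)=\mathbb 1(t\ge-\delta)$ for SLiC. Therefore
$$
\epsilon\,\mathbb E\phi_e(Y)\le\mathbb E[\phi_e(Y)G(R)].
$$

Write $\phi_e(Y)$ as the number of prefixes of $Y$ whose last transition is $e$. Given such a prefix $x$, the window is $s_0$. So the rest of $Y$ has law $\overline P$, and its reward adds to $r(x)$. Since $G$ is nondecreasing, (5) gives
$$
\mathbb E[\phi_e(Y)G(R)]\le\mathbb E\phi_e(Y)\cdot\mathbb EG(R-\ln V).
$$
As $\mathbb E\phi_e(Y)>0$, we conclude that
$$
\epsilon\le\mathbb EG(R-\ln V).\tag{6}
$$

*Step 3: IL.* Optimality under scaling of $\psi$ gives $\mathbb E[(\sigma(R)-p)R]=0$. The integrand is at least $|R|(\epsilon-\sigma(-|R|))$, and $t\sigma(-t)\le0.28$ for $t\ge0$. Hence $\mathbb ER_+=\frac12\mathbb E|R|\le0.14/\epsilon$.

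Convexity of $\sigma$ on the negative axis, together with $\sigma\le1$, gives
$$
\sigma(t-\ln V)\le\frac1{V+1}+\frac{t_+}{\ln V}.
$$
So (6) contradicts (1).

*Step 4: SLiC.* Here $\epsilon(\delta+\mathbb E|R|)\le L(\psi)\le L(0)=\delta$. Under (1), $\ln V>\delta$. Then (6), symmetry and Markov's inequality give
$$
\epsilon\le\mathbb P(R\ge\ln V-\delta)\le\frac{\delta(1-\epsilon)}{2\epsilon(\ln V-\delta)},
$$
which contradicts (1). ∎

**Proof of Proposition 1.** In a supercritical problem, Lemma 3 rules out $z=0$ at any limit point. By Lemma 4, every limit point then has $\Lambda(\psi')=0$ and $\mathbf 1\cdot z>0$. By (4), every subsequence has a further subsequence along which $nu_n^2/\beta$ has a positive finite limit. Hence $u_n\asymp\sqrt{\beta/n}$, and Lemma 2 gives $T_n\sim1/u_n$.

For a nonnegative vector $t$, Lemma 2 also gives
$$
\mathbb E\,e^{-u_nt\cdot\phi(X_n)}
=e^{A(\hat\psi_n-u_nt)-A(\hat\psi_n)}
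=\frac{1+o(1)}{1+t\cdot\nabla\Lambda(\hat\psi_n)}.\tag{7}
$$
Taking $t$ proportional to $\mathbf 1$ yields the Laplace transform of $\mathrm{Exp}(1)$. Lemma 5 gives the last claim. ∎

This argument uses only that $\beta/n\to0$. For the reversed divergence, the gradient of the regularizer is $\nabla A(\psi)-\nabla A(\overline\psi)=\nabla\Lambda/u+O(1)$. Its inner product with $\psi-\overline\psi$ is still nonnegative, and the regularizer still diverges at the boundary. The same proof then applies with $\lambda_n=\beta/(nu_n)$. This proves the two extensions stated at the end of Section 5.3.

### A.3 The Phase Transition and Log-Linear Models

**Proof of Proposition 2.** Lemma 4 and strict convexity give $\hat\psi_n\to\psi^*$.

In case 1, $\psi^*=\psi^\circ\in\Omega$, so $T_n\to\mathbf 1\cdot\nabla A(\psi^\circ)$.

In case 3, $z_n\to-\nabla L(\psi^*)\ne0$. So $\Lambda(\psi^*)=0$, and (4) gives $\beta D/(nu_n^2)\to\lambda>0$.

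In case 2, $\psi^*=\psi^\circ$ and $u_n\to0$. The law of the iterated logarithm gives $\nabla L_n(\psi^\circ)=o(n^{-1/3})$. The Hessians $\nabla^2L_n$ converge to $H$ at $\psi^\circ$. They are uniformly Lipschitz, because $n^{-1}\sum_i\|\Delta_i\|^3$ is bounded. Expanding $\nabla L_n(\hat\psi_n)=-z_n$ about $\psi^\circ$ and using (4),
$$
\hat\psi_n-\psi^\circ=-\lambda_n\big(H^{-1}\mu+o(1)\big)+o(n^{-1/3}).
$$
Since $u_n=-(\mu+o(1))\cdot(\hat\psi_n-\psi^\circ)$, the positive numbers $y_n=n^{1/3}u_n$ satisfy
$$
y_n=\frac{\beta D\,\mu^\top H^{-1}\mu+o(1)}{y_n^2}+o(1).
$$
This forces $y_n^3\to\beta D\,\mu^\top H^{-1}\mu$.

In cases 2 and 3, Lemma 2 gives $T_n\sim1/u_n$. Equation (7) holds in both, and its limit $1/(1+t\cdot\mu)$ is the Laplace transform of $W\mu$. ∎

**Proof of Proposition 3.** The bound on $\phi$ makes $\Lambda$ Lipschitz. So $\Omega$ is open and $A$ is smooth on it. Base lengths have geometric tails because $\Lambda(\overline\psi)<0$, and feature differences span $\mathbb R^d$ by hypothesis. Hence (3) and Lemma 3 hold with the same proofs.

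Suppose $\mathbb E|X|^2=o(n)$ along a subsequence of local minimizers. By (3),
$$
\|z_n\|\le(\beta/n)\,\mathbb E\|\phi(X)\|^2\,\|\hat\psi_n-\overline\psi\|\to0 .
$$
Lemma 3 then yields a minimizer of $L$ with $\Lambda\le0$, a contradiction. ∎

### A.4 Unrestricted Models

Let $q$ be the smallest token probability of the base model. Define the *band at $t$* as $\{x:q^2t\le\overline P(x)<t\}$. "With high probability" means with probability tending to one over the data.

**Lemma 6.** *As $t\to0$, the band at $t$ and the set $\{x:\overline P(x)\ge t\}$ each have $\asymp t^{-\gamma}$ elements. The set $\{x:\overline P(x)<t\}$ has base probability $\asymp t^{1-\gamma}$.*

*Proof.* Appending one token multiplies $\overline P(x)$ by at least $q^2$. Appending $j$ tokens multiplies it by at most $(1-q)^j/q$. So every infinite token sequence has at most a constant number of prefixes in any band. It has at least one in the band at $t$ if $t\le\overline P(\varnothing)$.

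Take expectations under $Q=Q_{\gamma\overline\psi}$. For $t\le\overline P(\varnothing)$, the sum of $Q(x)$ over the band lies between one and a constant. By (2), $Q(x)\asymp\overline P(x)^\gamma$, which gives the size of the band. Summing over successive bands gives the other claims. ∎

**Lemma 7.** *For every dataset, $\mathcal L$ has a minimizer with full support.*

*Proof.* On unseen messages it is optimal to be proportional to $\overline P$. Merge them into one atom, so that the simplex is finite-dimensional. Take a minimizing sequence $P_j\to P_\infty$, and suppose the zero set $\mathcal Z$ of $P_\infty$ is nonempty. No message in $\mathcal Z$ beats a message outside it, since the loss stays bounded.

Replace $P_j$ by $tP_j(\cdot|\mathcal Z)+(1-t)P_j(\cdot|\mathcal Z^c)$. Comparisons within either set are unchanged, and those between the sets cost $O(t)$. As $j\to\infty$, the new KL divergence is at most $\mathrm{KL}(P_\infty\|\overline P)+t\ln t+O(t)+o(1)$. For small $t$ and large $j$ this beats the infimum, a contradiction. So $P_\infty$ has full support and is a minimizer. ∎

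Let $\hat P$ be a minimizer, $w=\hat P/\overline P$, and $\kappa=\mathrm{KL}(\hat P\|\overline P)$. To *raise* $x$ is to multiply $\hat P(x)$ by $e^\tau$, with $\tau>0$, and renormalize. To *lower* $x$ is to do this with $\tau<0$. Only comparisons involving $x$ are affected, and at $\tau=0$,
$$
\frac{d}{d\tau}\mathrm{KL}=\hat P(x)\big(\ln w(x)-\kappa\big).\tag{8}
$$
Let $\mathcal J$ be the set of messages in the band at $1/n$ that occur in exactly one comparison, in which they beat $\varnothing$.

**Lemma 8.** *For some $c>0$, with high probability, $|\mathcal J|\ge cn^\gamma$ and*
$$
\kappa\le\ln\frac1{\overline P(\mathcal U)}\le(1-\gamma)\ln n+O(1).
$$

*Proof.* Because $\epsilon>0$, each member of the band belongs to $\mathcal J$ with probability bounded below. So $\mathbb E|\mathcal J|\asymp n^\gamma$.

Resampling one comparison changes $|\mathcal J|$ by at most four. It does so only if the old or new comparison meets the band, which has probability $O(n^{\gamma-1})$. The Efron–Stein inequality gives $\mathrm{Var}|\mathcal J|=O(n^\gamma)$, and Chebyshev's inequality gives the first claim. Since $\mathcal J\subseteq\mathcal U$, we get $\overline P(\mathcal U)\ge cq^2n^{\gamma-1}$.

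Raising $x\in\mathcal U$ cannot increase the comparison loss. By optimality and (8), $w(x)\ge e^\kappa$. Summing over $\mathcal U$ gives $e^\kappa\overline P(\mathcal U)\le1$. ∎

For $\eta\in(0,1)$, let $\mathcal F_\eta=\{x:\overline P(x)\ge n^{\eta-1}\}$ be the set of frequent messages. The fine-tuned model is nearly flat on this set.

**Lemma 9.** *There is a constant $C$ such that, with high probability, $|\ln(\hat P(x)/\hat P(\varnothing))|\le C$ for all $x\in\mathcal F_\eta$.*

*Proof.* Fix a finite set $\mathcal B\ni\varnothing$ with $\overline P(\mathcal B)\ge1-\epsilon/8$. The comparison loss of $\hat P$ is at most that of $\overline P$, which is $O(n)$ with high probability. Each other message of $\mathcal B$ both beats and loses to $\varnothing$ a linear number of times. Since $\ell(t)\ge(-t)_+$, the claim holds on $\mathcal B$ with some constant $C_0$.

For $x\in\mathcal F_\eta\setminus\mathcal B$, put $N_x=2n\overline P(x)\ge2n^\eta$. Apply Chernoff bounds and a union bound over at most $n$ messages. With high probability, every such $x$ has

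- at most $2N_x$ comparisons in total;
- at most $\epsilon N_x/4$ comparisons against messages outside $\mathcal B$;
- at least $\epsilon N_x/2$ wins and at least $\epsilon N_x/2$ losses against messages in $\mathcal B$.

Choose $C_1$ so that the slopes of $\ell$ are at most $-3/4$ on $(-\infty,-C_1]$ and at least $-\epsilon/32$ on $[C_1,\infty)$. Suppose $\ln(\hat P(x)/\hat P(\varnothing))>C_0+C_1$. Lowering $x$ then decreases the comparison loss at rate at least
$$
\frac34\cdot\frac{\epsilon N_x}2-\frac\epsilon{32}\cdot2N_x-\frac{\epsilon N_x}4=\frac{\epsilon N_x}{16}.
$$
By (8) and Lemma 8, the regularizer changes at rate $O(\ln n)$. This contradicts optimality. If the log-ratio is below $-C_0-C_1$, raising $x$ gives the same contradiction. ∎

**Proof of Proposition 4.** *Step 1: sets of small base probability are negligible.* Fix $0<\eta<(1-\gamma)/2$. By Lemmas 6 and 9, with high probability,
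$$
\hat P(\mathcal F_\eta)\le e^{2C}\,\frac{|\mathcal F_\eta|}{|\mathcal F_{\eta/2}|}=O(n^{-\gamma\eta/2}).\tag{9}
$$
Lemma 6 also gives $\overline P(\mathcal F_\eta^c)=O(n^{-(1-\gamma)(1-\eta)})$. So the part of $\mathcal F_\eta^c$ where $w\le n^{1-\gamma-2\eta}$ has $\hat P$-mass $O(n^{-\eta})$. Hence $\ln w\ge(1-\gamma-2\eta)\ln n$ outside a set of vanishing $\hat P$-mass.

Under $\hat P$, the negative part of $\ln w$ has mean at most one. The mean of $\ln w$ is $\kappa\le(1-\gamma)\ln n+O(1)$. For every $\zeta>0$, it follows that
$$
\hat P(w>n^{1-\gamma+\zeta})\le2\eta/\zeta+o(1).
$$
As $\eta$ is arbitrary, this mass tends to zero in probability. Consequently, for any sets $\mathcal S_n$,
$$
\overline P(\mathcal S_n)=O(n^{\gamma-1-2\zeta})
\quad\Longrightarrow\quad
\hat P(\mathcal S_n)\to0\ \text{ in probability}.\tag{10}
$$

*Step 2: atypical counts have small base probability.* Let $b$ be plus or minus a coordinate vector, let $\alpha=b\cdot\overline\mu/h$, and fix $\theta>0$. For small $\tau>0$, put $a=\gamma+\tau(\alpha+\theta/2)\in(0,1)$. Then
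$$
\Lambda(a\overline\psi+\tau b)=-\tau h\theta/2+O(\tau^2)<0,
$$
so $\sum_x\overline P(x)^ae^{\tau b\cdot\phi(x)}$ is finite. Let
$$
\mathcal S_n=\{x\notin\mathcal F_\eta:\ b\cdot\phi(x)\ge(\alpha+\theta)\ln n\}.
$$
Comparing with that finite sum,
$$
\overline P(\mathcal S_n)=O\big(n^{-(1-\eta)(1-a)-\tau(\alpha+\theta)}\big)=O\big(n^{\gamma-1-\tau\theta/2+\eta}\big).
$$
Take $\eta<\tau\theta/4$. By (9) and (10), $\mathbb P\big(b\cdot\phi(X_n)\ge(\alpha+\theta)\ln n\big)\to0$. This proves the first limit.

The other two follow from $|x|=\mathbf 1\cdot\phi(x)$ and $\ln\overline P(x)=\overline\psi\cdot\phi(x)-A(\overline\psi)$. ∎

**Proof of Proposition 5.** Take $\eta=\min(\gamma,1-\gamma)/4$ and $\mathcal F=\mathcal F_\eta$. Let $\mathcal E$ be the set of messages outside $\mathcal F$ that are compared with a message outside $\mathcal F$, possibly themselves. The following hold with high probability.

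- At most $n^{\gamma+\eta}$ distinct messages occur. Indeed, their expected number is at most $\sum_x\min(1,2n\overline P(x))=O(n^\gamma)$.
- No message outside $\mathcal F$ occurs $k=\lceil8n^\eta\rceil$ or more times. A union bound gives failure probability at most $2n(2n^\eta)^{k-1}/k!\to0$.
- $\overline P(\mathcal E)=o(n^{\gamma-1})$. Indeed, its mean is at most $2n^\eta\,\overline P(\mathcal F^c)^2=O(n^{3\eta-2(1-\gamma)})$.

We work on these events and those of Lemmas 8 and 9.

*Step 1: frequent messages.* Some $x\in\mathcal J$ has $\hat P(x)\le1/|\mathcal J|=O(n^{-\gamma})$. Its first-order condition is
$$
\frac{\hat P(\varnothing)}{\hat P(\varnothing)+\hat P(x)}=\beta\hat P(x)(\ln w(x)-\kappa)=O(n^{-\gamma}\ln n).
$$
So $\hat P(\varnothing)=O(n^{-2\gamma}\ln n)$. By Lemma 9, the same bound holds for every message in $\mathcal F$.

*Step 2: rejected messages.* We claim that every rejected $x\notin\mathcal E$ has $\hat P(x)\le n^{-3\gamma/2}$. Suppose not. Then $x\notin\mathcal F$, so all its opponents lie in $\mathcal F$. Lowering $x$ has three effects.

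- Each comparison it lost reduces the loss at rate $1-o(1)$, and there is at least one.
- The comparisons it won increase the loss at total rate $O(n^{\eta-\gamma/2}\ln n)=o(1)$.
- By (8), the KL divergence increases at rate
$$
\hat P(x)\ln\frac{e^\kappa\overline P(x)}{\hat P(x)}\le e^\kappa\overline P(x)=O(n^{\eta-\gamma})=o(1).
$$

Together these contradict optimality.

*Step 3: the remaining mass.* Let $\mathcal U'=\mathcal U\cup\mathcal E$. By Step 2, $t:=1-\hat P(\mathcal U')\le n^{\eta-\gamma/2}$. By Lemma 8, $\overline P(\mathcal U')/\overline P(\mathcal U)\to1$. With $\kappa'=-\ln\overline P(\mathcal U')=O(\ln n)$, the same lemma gives $\kappa\le\kappa'+o(1)$.

The chain rule for KL divergence gives
$$
\kappa\ge(1-t)\Big[\mathrm{KL}\big(\hat P(\cdot|\mathcal U')\,\big\|\,\overline P(\cdot|\mathcal U')\big)+\kappa'\Big]+t\ln t+(1-t)\ln(1-t).
$$
Since $t\kappa'\to0$, the conditional divergence tends to zero. By Pinsker's inequality, so does the total variation distance between $\hat P(\cdot|\mathcal U')$ and $\overline P(\cdot|\mathcal U')$. The first of these is within $t$ of $\hat P$, and the second is within $o(1)$ of $\overline P(\cdot|\mathcal U)$. ∎
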